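\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf How Few Correctors Are Enough?\\
One Oracle Steers a Noisy Majority Swarm\\ on a Designed Bounded-Degree Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that follow the majority of their neighbours can lock into a falsehood. We ask how many ``oracle''
correctors it takes to dislodge one when the network may be designed, but every link is two-way and every
degree is bounded. Updates are synchronous, and each agent replaces the majority by a fair coin with a fixed
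probability strictly between $0$ and $1$. Our main result is that \emph{one oracle is enough}. Any large
bounded-degree swarm of $N$ agents can be extended, by $\eps N$ agents and boundedly many links per agent, so
that a single oracle brings it from any initial state to within $\eps$ of the best attainable mean belief, in
$O(\log N)$ steps and with probability $1-o(1)$. The oracle may be fallible, provided it beats chance by a
fixed margin and errs independently at each step. More generally, against $f$ adversarial false seeds, with
deadline $t$ and failure probability $\delta\le1/4$, the least number of oracles has order
$1+f+\log(1/\delta)/t$, up to a factor $2^{O(\log^*t)}$. This holds when the degree bound is a large enough
constant, $t\ge C\log N$, and the upper estimate is at most $N/(Ct^2)$. The noise is what makes this possible:
on every bounded-degree graph, noiseless agents need $\Omega(N)$ oracles and logit agents need $\Omega(N/t)$.
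\end{abstract}

\section{Introduction}\label{sec:intro}

Many multi-agent systems consist of cheap agents that copy one another and a few correctors that know the
answer. Itkin \cite{Itkin} asks what it costs to make such a swarm correct. In the nonlinear form of the
question, called Stage~B there, each agent follows the majority of its neighbours but sometimes answers at
random. Oracles are pinned to the truth and seeds to a falsehood. On complete and dense random graphs, from a
balanced start, the outcome is a contest between the two pinned sets. On sparse random regular graphs,
\cite{Itkin} reports that overturning an established falsehood takes a constant fraction of the swarm.

These are prices on particular networks. Whoever builds a swarm also chooses its wiring, so the underlying
question is the lowest price over all networks. We keep two restrictions. Degrees are bounded, since an
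oracle that everyone reads does the work of $N$ oracles. Links are two-way, as in Stage~B. Under these
restrictions there is a simple reason to expect a linear price. Without noise, every conversion shortens the
boundary between the two camps, so $k$ oracles of degree $d$ convert at most $dk$ agents.

We show that the agents' own errors remove this obstacle. There are three results.
\begin{itemize}
\item \textbf{One oracle suffices} (Theorem~\ref{thm:main}). Every large bounded-degree swarm has a slightly
larger bounded-degree extension that one oracle steers to the truth in $O(\log N)$ steps, from any start. No
agent is given extra memory or a new rule. The oracle may be fallible if its errors are independent over time.
\item \textbf{The frontier over all networks} (Theorem~\ref{thm:lower}, Corollary~\ref{cor:frontier}). For a
large enough constant degree, the least oracle count is $1+f+\log(1/\delta)/t$ up to a factor
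$2^{O(\log^*t)}$, provided $t\ge C\log N$ and the upper estimate is at most $N/(Ct^2)$. In this range neither
estimate depends on the size of the swarm.
\item \textbf{The kind of noise matters} (Theorem~\ref{thm:rev}). Noiseless agents need oracles of total
degree $\Omega(N)$ on every graph. Agents with logit noise need $\Omega(N/t)$ oracles on every bounded-degree
graph.
\end{itemize}

\section{Related work}\label{sec:related}

\emph{Small sets that control a majority.} Noiseless majority dynamics on an undirected graph has an energy
function \cite{GolesOlivos}, and boundary-counting arguments limit the reach of small coalitions
\cite{Peleg}. The closest result to ours is due to Berger \cite{Berger}, who built arbitrarily large graphs
that $18$ vertices take over. His graphs have vertices of linear degree, and there is no noise. We know of no
earlier result in which boundedly many pinned agents steer plain majority on arbitrarily large undirected
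graphs of bounded degree.

\emph{Spreading one bit under noise.} With random pull contacts and noisy messages, a bounded number of
sources needs $\Omega(N)$ rounds under any protocol \cite{BFKN}. With push contacts, a purpose-built protocol
needs only $O(\log N)$ \cite{FHK}. In our setting the rule is fixed and only the wiring is free.

\emph{Reliable circuits from noisy gates.} Restoring a signal by majorities over bundles of wires goes back to
von Neumann \cite{vonNeumann}, and its expander form to Pippenger \cite{Pippenger}; see \cite{MMP} for
broadcasting through layered networks. These networks are directed. We use their restoration step. We also use
the majority gate with feedback known as the C-element \cite{Muller}, and the idea of removing errors scale by
scale, as in G\'acs \cite{Gacs}.

\emph{One-way dynamics from symmetric couplings.} Lammers and Toninelli \cite{LT} make an Ising model on a tree
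imitate directed majority by choosing its coupling constants. Stahl, Lake and Khemani \cite{SLK} obtain
Toom-like dynamics from an Ising ratchet driven by two heat baths. The cell of Section~\ref{sec:cell} is a
ratchet in the same spirit, made of identical agents and unweighted links.

\section{Model}\label{sec:model}

\emph{Agents, oracles and seeds.} Let $G$ be a finite simple undirected graph. Each agent $i$ holds a belief
$x_i(t)\in\{\pm1\}$, and the truth is $+1$. There are disjoint sets $R$ of \emph{oracles} and $F$ of
\emph{seeds}; all other agents are \emph{free}. A seed always shows $-1$. An oracle shows $+1$ with probability
$q$ and $-1$ otherwise, independently of everything else at each step. The case $q=1$ is the infallible oracle.

Free agents update simultaneously and independently. With probability $p$ an agent adopts the majority of its
neighbours, keeping its belief on a tie. Otherwise it tosses a fair coin. Put $\eta=(1-p)/2$. We generate the
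process from independent \emph{marks}, one per agent and step, equal to $*$, $+1$, $-1$ with probabilities $p$,
$\eta$, $\eta$. A free agent follows the majority if its mark is $*$, and adopts the mark otherwise. For fixed
marks the update is monotone in the beliefs. The worst start is therefore the \emph{established falsehood}, in
which all free agents hold $-1$.

\emph{Correctness.} Let $\bar x(t)$ be the mean belief of the free agents. For $t\ge1$ the noise forces
$\E\bar x(t)\le p$. The swarm is \emph{$\eps$-correct} at time $t$ if it has free agents and
$\bar x(t)\ge p-\eps$.

\begin{problem}[the frontier over networks]\label{prob}
Fix $p$, $q$, $\eps$ and a degree bound $d$. Find the least number $k^\star(N,f,t,\delta)$ of oracles that can
be placed on some graph, with at least $N$ agents and maximum degree at most $d$, so that for every set of at
most $f$ seeds and every start, the swarm is $\eps$-correct at time $t$ with probability at least $1-\delta$.
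\end{problem}

The seeds are chosen after the graph and the oracles. Logarithms are natural unless a base is shown, and
$\log^*t$ is the number of times $\log_2$ must be applied to $t$ to reach a value at most $1$.

\section{One-way influence on two-way links}\label{sec:cell}

An agent errs equally often whether its neighbours are unanimous or nearly tied. A neighbour that cannot change
its majority therefore has no effect on it, yet may still be affected by it. The following gadget exploits this.

Let $m$ be even. A \emph{cell} has $m$ \emph{hubs} and $r$ \emph{ports}, each port being a set of $m^2$
\emph{leaves}. Every leaf is joined to all $m$ hubs and to exactly one agent outside the cell. A port is
\emph{plugged into} another cell if its leaves are joined to the hubs of that cell, $m$ leaves to each hub. It
is plugged into an oracle if all its leaves are joined to that oracle. Several ports may be plugged into the
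same place.

Suppose each hub has at most $\ell m$ neighbours outside its cell. When the leaves sum to more than $\ell m$,
every hub sees a positive majority, whatever those neighbours do. The next lemma shows how this condition is
passed on.

\begin{lemma}[a cell follows its inputs]\label{lem:cell}
Fix $p_0,\mu,\xi\in(0,1)$ and integers $r,\ell\ge1$. For every large enough even $m$ and every $p\in[p_0,1)$
there are $\gamma\in(0,\xi]$ and $\hat p\in[p,1]$, depending only on $m$ and $p$, with the following property.
Let the hubs of a cell be independent with mean $pz$, where $z=\pm1$. Assume one of the following.
\begin{itemize}
\item[\textup{(a)}] Port $j$ is plugged into a cell whose hubs have mean $pz_j$, where $z_j=\pm1$, and all hubs
are independent. Put $\zeta=\frac1r\sum_jz_j$.
\item[\textup{(b)}] All ports are plugged into an oracle that shows the fixed value $\zeta=\pm1$.
\end{itemize}
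Update the leaves once. Put $z'=+1$ if their sum exceeds $\ell m$, and $z'=-1$ otherwise. Then
\begin{equation}\label{eq:cell}
\Pr(z'\ne z)\le2\gamma,\qquad \E z'\ \ge\ (1-\gamma)z+\gamma(\hat p\,u-2\xi),
\end{equation}
where $u=+1$ if $\zeta\ge\mu$ and $u=-1$ otherwise.
\end{lemma}

\begin{proof}[Proof idea]
The leaves follow the hubs, except when noise splits the hubs exactly in half. At such a tie every leaf is
decided by its outside neighbour, so the cell reads its inputs. Ties are rare, but they are frequent enough to
compete with outright reversals of the hubs. Appendix~\ref{app:cell} gives the calculation.
\end{proof}

Since $\ell$ may be much larger than $r$, a cell can feed more ports than it has. This gain is what the
boundary argument forbids without noise. At $p=1$ the hubs in the lemma never tie.

\section{Steering with few oracles}\label{sec:main}

\begin{theorem}[steering a given swarm]\label{thm:main}
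Fix $p_0,\eps\in(0,1)$ and $d_0\ge0$. There are constants $d$ and $C$, and for each $p\in[p_0,1)$ a constant
$t_p$, such that the following holds. Let $G_0$ be a graph on $N\ge2$ agents with maximum degree at most $d_0$,
and let $k\ge1$ and $T$ be integers with
\[
T\ge C\log N,\qquad CkT^2\le N .
\]
Then $G_0$ is an induced subgraph of a graph $G$ with maximum degree at most $d$ and at most $\eps N$ added
agents, $k$ of which are oracles, such that
\begin{equation}\label{eq:main}
\Pr\big(\bar x(t)<p-\eps\big)\ \le\ \exp\Big(-\frac{kT}{C^{\log^*T}}\Big)\qquad\text{for each }t\ge t_pT .
\end{equation}
The bound holds for every $p\in[p_0,1)$, every $q\ge(1+p_0)/2$, every start, and every seed set that contains
at most $k$ of the added agents and at most $N/2$ agents of $G_0$.
\end{theorem}

With $k=1$ and $T=\lceil C\log N\rceil$, one oracle makes the swarm $\eps$-correct in $O(\log N)$ steps with
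probability $1-o(1)$. The same graph serves all $p\in[p_0,1)$.

\begin{proof}[Proof idea]
We group cells into blocks, wired along expanders, so that each block drifts toward the majority of three input
blocks. A chain of blocks that double in width carries the oracles' signal to all of $G_0$.

This alone does not prove the theorem. For $k=1$ the first blocks have bounded width, so they fail at a constant
rate, and the chain can amplify their failures too. We therefore filter the signal over time. The filter is a
row of latches, each taking the majority of its predecessor, itself and the signal. A run of correct latches
grows at its front while the signal is right, and shrinks at its rear only while the signal is wrong. The last
latch is then correct unless the signal was wrong for a fixed fraction of the time.

Feeding a filter of length about $T$ takes an amplifier of depth $O(\log T)$, which may stretch each failure to
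that duration. So we first filter at time scale $\log T$, and before that at scale $\log\log T$, and so on. Each
of the $O(\log^*T)$ scales costs a constant factor in the exponent. Appendix~\ref{app:main} gives the proof.
\end{proof}

\begin{remark}[total degree does not decide the outcome]
Write $D_R$ and $D_F$ for the total degrees of the oracles and the seeds. In \cite{Itkin} the rule $D_R>D_F$ is
proposed for general graphs. It cannot hold on all of them: Theorem~\ref{thm:main} allows $D_R=O(1)$ and
$D_F=\Theta(N)$, and the free agents still reach the truth from any start.
\end{remark}

\section{The budget--correctness frontier}\label{sec:frontier}

No bounded-degree network does much better than the one in Theorem~\ref{thm:main}.

\begin{theorem}[limits on every network]\label{thm:lower}
Let $0<\eps<p<1$ and $\delta<1/2$. Let $G$ have $N$ agents, $k$ oracles of any reliability, and maximum degree
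at most $d$, where $d\ge2$. Suppose that, from the established falsehood and for every set of at most $f$ seeds,
the swarm is $\eps$-correct at time $t$ with probability at least $1-\delta$. Then
\[
dk>f,\qquad dkt\,\log\frac{1+p}{1-p}\ \ge\ \log\frac1{2\delta},\qquad 4kd^{\,t}\ \ge\ (p-\eps)(N-k).
\]
\end{theorem}

\begin{proof}
By monotonicity we may take $q=1$. Define a reference process by making the oracles show $-1$. All its pins and
initial beliefs are $-1$, so it is stochastically dominated by its mirror image. Hence it has $\bar x(t)>0$ with
probability at most $1/2$.

If $dk\le f$, put seeds on all non-oracle neighbours of $R$. The free agents then follow the reference process,
which contradicts $\delta<1/2$.

For the other two bounds take $F=\varnothing$. The two processes differ only in the update probabilities of at
most $dk$ agents, and each such probability is $\eta$ or $1-\eta$. So every trajectory of the free agents has at
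least $(\eta/(1-\eta))^{dkt}$ times its reference probability. Thus $\delta\ge\frac12(\eta/(1-\eta))^{dkt}$.

Finally, run both processes on the same marks. At time $t$ they differ on at most $k(d+\dots+d^t)\le2kd^t$ free
agents. If the third bound failed, $\eps$-correctness would force $\bar x(t)>0$ in the reference process.
\end{proof}

\begin{corollary}[the frontier]\label{cor:frontier}
Fix $p\in(0,1)$, $q\in(\frac12,1]$, $\eps\in(0,p)$ and a large enough constant $d$. There are $c,C>0$ such that,
for $N\ge2$, $\delta\le1/4$ and $t\ge C\log N$,
\[
c\Big(1+f+\frac{\log(1/\delta)}t\Big)\ \le\ k^\star(N,f,t,\delta)\ \le\ 1+f+C^{\log^*t}\,\frac{\log(1/\delta)}t ,
\]
provided the right-hand side is at most $N/(Ct^2)$.
\end{corollary}

\begin{proof}
The lower estimate follows from the first two bounds of Theorem~\ref{thm:lower}. For the upper estimate, apply
Theorem~\ref{thm:main} with $G_0$ edgeless and $p_0=\min\{p,2q-1\}$, and call its constant $C_1$. Take
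$T=\lfloor t/t_p\rfloor$ and $k=\max\{f,\lceil C_1^{\log^*T}\log(1/\delta)/T\rceil\}$, and then choose $C$ large.
\end{proof}

The third bound of Theorem~\ref{thm:lower} shows that a deadline of order $\log N$ is necessary whenever, say,
$k\le\sqrt N$.

\begin{remark}[strong or medium correctors]
The lower estimate holds for infallible oracles, and the upper estimate for every fixed $q>1/2$. In the range of
Corollary~\ref{cor:frontier}, making medium oracles perfect therefore saves at most a factor $2^{O(\log^*t)}$ in
their number.
\end{remark}

\section{Which noise helps}\label{sec:noise}

We compare with two standard alternatives. \emph{Noiseless} agents have $p=1$. \emph{Logit} agents, with
parameter $\beta>0$, update simultaneously and choose the belief $s=\pm1$ with probability proportional to
$\exp(\beta s\sum_{j\sim i}x_j)$.

\begin{theorem}[noiseless and logit agents]\label{thm:rev}
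Let $G$ be any graph with $N$ agents, $k\ge1$ infallible oracles of total degree $D_R$, and no seeds. Start from
the established falsehood.
\begin{itemize}
\item[\textup{(i)}] If the agents are noiseless, at most $D_R$ free agents ever adopt the truth.
\item[\textup{(ii)}] If the agents are logit and $\Pr(\bar x(t)\ge\sigma)\ge1/2$ for some $\sigma>0$, then
\[
(4\beta D_R+\log8)(t+1)\ \ge\ \sigma^2(N-k)/4 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is the classical boundary argument. The trajectory starts at the lowest state, so it is
non-decreasing. An agent converts only if it has more $+1$ than $-1$ neighbours. Hence, when $j$ agents convert
in one step, the number of edges between the camps drops by at least $j$. That number starts at no more than
$D_R$. Part (ii) is proved in Appendix~\ref{app:logit}.
\end{proof}

With one oracle of bounded degree, noiseless agents in a large swarm never reach the truth, and logit agents need
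time $\Omega(N)$. The agents of Section~\ref{sec:model} need only $O(\log N)$ on the right network.

\section{Conclusion}

The linear cost of dislodging a falsehood is not forced by sparsity, nor by the symmetry of the links. When
agents err at a rate that ignores the local margin, a designed network can use their errors to pass influence in
one direction. In the range of Corollary~\ref{cor:frontier}, what remains to be paid is a term proportional to
the number of seeds and a term of about $\log(1/\delta)/t$ for confidence.

\section{Limitations}

The network is engineered. The links added to an agent of $G_0$ outnumber its original ones, and we make no claim
about placing oracles on an unmodified graph. The constants are very large, and $t_p$ diverges as $p\to1$, so the
result concerns scaling and is not a practical design. Only synchronous updates are treated. The bound
\eqref{eq:main} holds at each late time separately, since a finite noisy swarm cannot be correct forever.

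Oracle errors must be independent over time. A single oracle that commits to one wrong answer cannot be repaired
by filtering. Finally, we do not know whether the factor $2^{O(\log^*t)}$ can be removed, and we do not determine
the frontier outside the range of Corollary~\ref{cor:frontier}.

\appendix

\section{Proof of Lemma~\ref{lem:cell} (a cell follows its inputs)}\label{app:cell}

Put $n=rm^2$ and $\nu=4\eta(1-\eta)=1-p^2\le1-p_0^2$. Let $Y$ be the sum of the cell's hubs and $\Lambda$ the sum
of its updated leaves. If $S_j$ is a sum of $j$ independent signs of mean $p$ and $s\ge0$, the Chernoff bound
with $e^{\lambda}=\sqrt{(1-\eta)/\eta}\le2/\sqrt\nu$ gives
\begin{equation}\label{eq:chernoff}
\Pr(S_j\le s)\le e^{\lambda s}\nu^{j/2}\le2^s\nu^{(j-s)/2}.
\end{equation}

\emph{The rates.} Define
\[
a=\Pr(zY<0),\qquad b=\Pr(Y=0),\qquad\gamma=2a+b,\qquad\hat p=b/\gamma .
\]
We have $b\ge2^{-m}\nu^{m/2}>0$. By \eqref{eq:chernoff}, $\gamma\le2\nu^{m/2}\le\xi$ for large $m$. The central
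binomial coefficient is the largest, so
\[
a/b\le\sum_{i\ge1}\Big(\frac\eta{1-\eta}\Big)^i=\frac\eta p,\qquad\text{hence}\qquad
\hat p\ge\frac{p}{p+2\eta}=p .
\]

\emph{No tie.} If $Y\ne0$ then $|Y|\ge2$, so every leaf sees the majority $\operatorname{sign}Y$. Given such a
$Y$, the probability that $\Lambda\operatorname{sign}Y\le\ell m$ is, by \eqref{eq:chernoff}, at most
\[
2^{\ell m}\nu^{(n-\ell m)/2}\ \le\ b\cdot2^{(\ell+1)m}(1-p_0^2)^{(rm^2-(\ell+1)m)/2}\ \le\ \xi\gamma/2
\]
for large $m$, uniformly in $p$. In particular $\Pr(z'\ne z)\le a+b+\xi\gamma/2\le2\gamma$.

\emph{A tie.} Condition on $Y=0$ and suppose $\zeta\ge\mu$. The majority seen by each leaf is the value of its
outside neighbour, and these neighbours are independent of $Y$. In case (a), $\Lambda$ has mean
$p^2\zeta n\ge p_0^2\mu n$. An outside hub is joined to at most $n/m$ of the $n$ leaves, so $\Lambda$ has
variance at most $n+n^2/m$. Since $\ell m=O(n/m)$, Chebyshev's inequality gives
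$\Pr(\Lambda\le\ell m\mid Y=0)\le\xi/2$ for large $m$, uniformly in $p$. In case (b) the same bound follows from
\eqref{eq:chernoff}.

\emph{The drift.} We conclude that $\Pr(z'=1)\ge\Pr(Y>0)-\xi\gamma$ always, and that
$\Pr(z'=1)\ge\Pr(Y\ge0)-\xi\gamma$ when $\zeta\ge\mu$. For both values of $z$,
\[
2\Pr(Y\ge0)-1=(1-\gamma)z+b,\qquad 2\Pr(Y>0)-1=(1-\gamma)z-b .
\]
As $b=\gamma\hat p$, this proves \eqref{eq:cell}.\qed

\section{Proof of Theorem~\ref{thm:main} (steering a given swarm)}\label{app:main}

\emph{Constants.} We choose the constants in order; none of those in this paragraph depends on $p$ or $q$. Put
\[
\alpha=p_0^2/500,\qquad\theta=p_0^2/25,\qquad\mu=p_0^2/10,\qquad\eps_1=\eps/18 .
\]
Let $\kappa\ge4$ be a power of two with $(1-\alpha)^\kappa\cdot2/p_0\le p_0/20$, and put
\[
L_1=64\kappa,\qquad L_0=2^{L_1},\qquad\xi=\alpha^3/(8L_0).
\]
Choose an integer $\Delta\ge4d_0/p_0^2$ with $27/(\Delta\theta^2)\le\min\{\alpha,\eps_1\}$, and put
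\[
J=\lceil26\Delta/\eps_1\rceil,\qquad\ell=\Delta J,\qquad\chi=(3\Delta+1)(\ell+1).
\]
By Friedman's theorem \cite{Friedman}, for every large enough even $w$ there is a simple $\Delta$-regular graph
$\Gamma_w$ on $w$ vertices whose adjacency eigenvalues, apart from the top one, have absolute value at most
$3\sqrt\Delta$. Choose an even $K\ge320\chi/\alpha^3$ such that this holds for all even $w\ge K$. Finally, take
$m$ from Lemma~\ref{lem:cell} with $r=3\Delta$.

Write $\Gamma_w(i)$ for the neighbourhood of $i$. For $z\in\{\pm1\}^w$ with mean $\bar z$, the eigenvalue bound
shows that the averages of $z$ over the sets $\Gamma_w(i)$ have mean squared deviation at most $9/\Delta$ from
$\bar z$. Hence
\begin{equation}\label{eq:sampler}
\#\Big\{i:\Big|\frac1\Delta\sum_{j\in\Gamma_w(i)}z_j-\bar z\Big|>\theta\Big\}\ \le\ \tfrac13\min\{\alpha,\eps_1\}\,w .
\end{equation}

\emph{Blocks.} A \emph{block} of \emph{size} $\rho$, a power of two, consists of $w=Kk\rho$ cells with $3\Delta$
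ports each. We call $w$ its \emph{width}. One block, of size less than $L_0$, is the \emph{source}. Its cells are
divided equally among the $k$ oracles, and each has all its ports plugged into its oracle.

Every other block $B$ has three \emph{inputs}. These are blocks, not necessarily distinct and possibly including
$B$, whose width equals that of $B$ or half of it. For each input $A$, of width $w_A$, cell $i$ of $B$ plugs one
port into each cell of $A$ indexed by $\Gamma_{w_A}(i\bmod w_A)$. No cell is plugged into itself, because
$\Gamma_w$ has no loops. A block whose three inputs all equal $A$ is a \emph{copy} of $A$.

In the graph built below, at most $\ell$ ports are plugged into any cell, and every hub has at most $\ell m$
neighbours outside its cell. We verify this at the end.

\emph{A comparison process.} Fix $p$, $q$ and the seeds. A cell is \emph{spoiled} if it, or a cell it is plugged
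into, contains a seed. At most $(\ell+1)k$ cells are spoiled, which is at most a fraction $\alpha$ of any block.

The comparison process gives each cell $v$ a state $z_v=\pm1$. It uses the same marks and oracle values as the
real process, with marks drawn for seeds too. It advances in \emph{rounds} of two steps.
\begin{enumerate}
\item Each hub of $v$ takes the value $z_v$ if its mark is $*$, and its mark otherwise. The oracles show their
real values for this step.
\item Each leaf updates from these values by the usual rule. The new state $z_v'$ is $+1$ if $v$ is unspoiled
and its leaves sum to more than $\ell m$. Otherwise it is $-1$.
\end{enumerate}
Spoiled cells always have state $-1$, and ``any state'' below means any state with this property.

Start the comparison process at any time with $z\equiv-1$. We claim that, at the end of every round, $z_v=+1$
implies that the real leaves of $v$ sum to more than $\ell m$. Suppose this holds before a round. If $z_v=+1$,
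every real hub of $v$ sees a positive majority. So every hub that is not a seed has real value at least its
comparison value. The leaves of an unspoiled cell are not seeds and see no seeds, so the same holds for them.
This proves the claim.

In the comparison process no block is affected by the blocks downstream of it. The states of any family of
blocks that is closed under taking inputs form a time-homogeneous Markov chain. We call such a family, with one
block designated as its output, a \emph{circuit}.

\emph{Ticks and faults.} Let $\gamma$ and $\hat p$ be as in Lemma~\ref{lem:cell}. A \emph{tick} consists of
$\tau=\lceil\alpha/\gamma\rceil$ rounds, and $h=\tau\gamma\in[\alpha,2\alpha]$. For a given round, let
$\mathcal F$ contain the past and the oracle values used in that round, and put
$Z_v=z_v'-\E[z_v'\mid\mathcal F]$. Given $\mathcal F$, Lemma~\ref{lem:cell} applies to every unspoiled cell.

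A block $B$ of width $w$ has a \emph{fault} in a tick if the running total of $\sum_{v\in B}Z_v$ over the rounds
of that tick ever exceeds $\alpha^2w$ in absolute value. The source also has a fault if the $k\tau$ oracle values
used in the tick have average below $p_0-\alpha$. Let $\bar z_B$ be the mean state of $B$, and call
$y_B=\bar z_B/\hat p$ its \emph{level}.

\begin{lemma}[one tick]\label{lem:tick}
Given the past, a block of size $\rho$ has a fault in the next tick with probability at most $e^{-3k\rho}$. If
neither $B$ nor its inputs have a fault in a tick, then the level $y_B'$ at its end satisfies
\begin{equation}\label{eq:tick}
y_B'\ \ge\ (1-h)\,y_B+h\,(u-p_0/25).
\end{equation}
Here $u=p_0$ for the source. For any other block, $u=1$ if the levels of its three inputs sum to at least
$p_0/2$ at the start of the tick, and $u=-1$ otherwise.
\end{lemma}

\begin{proof}
Given $\mathcal F$, we have $|Z_v|\le2$ and, by \eqref{eq:cell}, $\E Z_v^2\le8\gamma$. So
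$\E e^{\lambda Z_v}\le e^{8\gamma\lambda^2}$ for $|\lambda|\le1/2$. The variable $Z_v$ depends on the marks of at
most $3\Delta+1$ cells, and the marks of one cell enter at most $\ell+1$ such variables. The $Z_v$ can therefore
be split into $\chi$ classes, each conditionally independent. H\"older's inequality over the classes, as in
\cite{Janson}, gives
\[
\E\Big[\exp\Big(\lambda\sum_{v\in B}Z_v\Big)\,\Big|\,\mathcal F\Big]\le\exp(8\gamma\chi\lambda^2w)
\qquad\text{for }|\lambda|\le1/(2\chi).
\]
Apply Doob's maximal inequality over $\tau$ rounds with $\lambda=\pm\alpha/(32\chi)$. The first kind of fault
then has probability at most $2\exp(-\alpha^3w/(64\chi))\le2e^{-5k\rho}$. Oracle values have mean at least $p_0$,
and $\tau\ge\alpha/\xi$. By Hoeffding's inequality the second kind has probability at most
$e^{-\alpha^2k\tau/2}\le e^{-4kL_0}\le e^{-4k\rho}$. The sum is at most $e^{-3k\rho}$.

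Now assume there are no faults. The conditional drift of a mean state is at most $4\gamma$ per round in absolute
value. So throughout the tick, the mean states of $B$ and of its inputs stay within $4h+\alpha^2\le9\alpha$ of
their starting values.

In each round let $u_v$ be the sign that Lemma~\ref{lem:cell} assigns to cell $v$, and let $\bar u$ be its
average over $B$. The term $2\xi$ in \eqref{eq:cell} costs at most $2\alpha$, and so do the spoiled cells. Thus
the drift of $\bar z_B$ in that round is at least $\gamma(-\bar z_B+\hat p\bar u-4\alpha)$.

The average of $\bar u$ over the tick is at least $u-2\alpha$. This is trivial if $u=-1$. For the source, $\bar u$
is the mean oracle value, so it follows from the absence of a fault. If $u=1$, the mean states of the inputs sum
to at least $p_0^2/2-27\alpha$ throughout the tick. By \eqref{eq:sampler}, in each round all but a fraction
$\alpha$ of the cells then have $\zeta\ge(p_0^2/2-27\alpha)/3-\theta\ge\mu$.

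Summing over the rounds, and using $\alpha^2\le h\alpha$, gives
\[
\bar z_B'\ \ge\ \bar z_B+h(-\bar z_B-9\alpha+\hat pu-6\alpha)-\alpha^2\ \ge\ (1-h)\bar z_B+h(\hat pu-16\alpha).
\]
Divide by $\hat p\ge p_0$.
\end{proof}

Call a block \emph{good} if its level is at least $0.8$. Levels are always at least $-1/p_0$. As long as
\eqref{eq:tick} applies, it and the choice of $\kappa$ give three rules.
\begin{itemize}
\item[(R1)] After $\kappa$ or more ticks a block has level at least $-1.1$, and the source has level at least
$0.9p_0$.
\item[(R2)] A tick with $u=1$ keeps a good block good.
\item[(R3)] After $\kappa$ consecutive ticks with $u=1$ a block is good.
\end{itemize}
In particular, in the absence of faults, a copy of a block that stays good becomes good within $\kappa$ ticks
and stays good. From now on time is counted in ticks.

\begin{lemma}[the filter]\label{lem:filter}
For every power of two $L\ge L_1$ there is a circuit $\mathcal C_L$, not depending on $p$, $q$ or the seeds, whose
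output has size $L$ and whose blocks have total size at most $L^2$. From any state, its output is good at all
times in $[L,2L]$ with probability at least $1-e^{-kE(L)}$, where
\[
L_1\le E(L)\le L\qquad\text{and}\qquad E(L)\ge L\,(512\kappa^2)^{-2\log^*L}.
\]
\end{lemma}

\begin{proof}
For $L<L_0$, take a source of size $L$ and, as output, a copy of it of the same size. A fault occurs in the
first $2L$ ticks with probability at most $4Le^{-3kL}\le e^{-kL}$. Otherwise (R1) gives the copy $u=1$ from time
$\kappa$, and it is good from time $2\kappa\le L$. So we may take $E(L)=L$.

For $L\ge L_0$, let $L'$ be the least power of two with $L'\ge\log_2L$. Then $L_1\le L'<2\log_2L$ and
$L\ge512\kappa^2L'$. Put
\[
E'=E(L'),\qquad Q=4\kappa L',\qquad S=L/(2\kappa).
\]
Follow the output of $\mathcal C_{L'}$ by a chain of copies of sizes $2L',4L',\dots,L$. Make the last of them the
root of a complete binary tree of copies of size $L$, with $S$ terminal blocks $I_1,\dots,I_S$, the \emph{taps}.
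Add \emph{latches} $B_1,\dots,B_S$ of size $L$, where $B_j$ has inputs $B_{j-1},B_j,I_j$ and $B_0$ means $I_1$.
The output is $B_S$. The total size is at most $L'^2+2L+3SL\le L^2$.

\emph{The taps are usually good.} Start from any state. Apply the induction hypothesis at times
$0,L',2L',\dots$. The output of $\mathcal C_{L'}$ is then good throughout $[L',2Q]$, except with probability at
most $8\kappa e^{-kE'}$. A fault in that output block, the chain or the tree occurs within $2Q$ ticks with
probability at most
\[
2Q\big(2e^{-3kL'}+Le^{-3kL}\big)\le24\kappa L'e^{-3kL'}\le24\kappa e^{-kE'} .
\]
Each tap is at most $2L'$ copying steps from that output block, and $L'+2\kappa L'\le Q$. Since $E'\ge64\kappa$,
we obtain
\begin{equation}\label{eq:taps}
\Pr\big(\text{some tap is not good at some time in }[Q,2Q]\big)\le32\kappa e^{-kE'}\le e^{-kE'/2}.
\end{equation}

\emph{Few frames are dirty.} Divide $[0,2L]$ into \emph{frames} $[iQ,(i+1)Q]$. A frame with $i\ge1$ is
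\emph{clean} if all taps are good throughout it. All other frames, including frame $0$, are \emph{dirty}. Put
$g=L/(8\kappa Q)$, a power of two that is at least $16$.

By \eqref{eq:taps}, frame $i\ge1$ is dirty with probability at most $e^{-kE'/2}$ given the history up to time
$(i-1)Q$. These bounds multiply over frames of the same parity, and there are $8\kappa g$ frames of each parity.
If more than $g$ frames are dirty, then at least $g/2$ frames with $i\ge1$ and of one parity are dirty. This has
probability at most
\[
2\cdot2^{8\kappa g}\,e^{-kE'g/4}\le2e^{-X},\qquad X=\frac{kE'g}8=\frac{kE'L}{256\kappa^2L'} .
\]
Also, a fault in the tree or the latches occurs within $2L$ ticks with probability at most
$6LSe^{-3kL}\le e^{-kL}\le e^{-X}$. Assume that neither event occurs.

\emph{The last latch is good.} By (R1), all taps and latches have level at least $-1.1$ after frame $0$. From
then on a latch has $u=1$ whenever two of its inputs are good, because $0.8+0.8-1.1\ge p_0/2$.

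At frame boundaries we maintain integers $0\le a\le b$ such that $B_j$ is good for $a<j\le\min\{b,S\}$, and such
that $a=b$ only if both are $0$. Initially $a=b=0$.
\begin{itemize}
\item In a clean frame every good latch stays good, since it and its tap are good. If $b<S$, the predecessor and
the tap of $B_{b+1}$ are good, so $B_{b+1}$ is good within $\kappa$ ticks. The argument then repeats for the next
latch. We increase $b$ by $Q/\kappa$.
\item In a dirty frame a good latch stays good for another tick if its predecessor is good. So the run loses at
most its first latch in each tick. We increase $a$ by $Q$, and reset $a=b=0$ if now $a\ge b$.
\end{itemize}
A reset does not increase $a$ and does not decrease $b-a$. At a boundary at time $L$ or later, at least $L/Q-g$
frames have been clean and at most $g$ have been dirty. As $gQ=L/(8\kappa)$,
\[
b\ \ge\ b-a\ \ge\ \frac L\kappa-2gQ=\frac{3L}{4\kappa}\ \ge\ S,\qquad a+Q\ \le\ 2gQ=\frac L{4\kappa}\ <\ S .
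\]
So $B_S$ is good throughout the following frame, and hence throughout $[L,2L]$.

\emph{The exponent.} The failure probability is at most $3e^{-X}\le e^{-X/2}$, so we may define $E(L)$ by
\[
\frac{E(L)}L=\frac1{512\kappa^2}\cdot\frac{E(L')}{L'} .
\]
Then $E'\le E(L)\le L$. Two steps of the recursion take $L$ to at most $2\log_2(2\log_2L)\le\log_2L$. It
therefore has at most $2\log^*L$ steps, which gives the stated bound.
\end{proof}

\emph{Attaching the swarm.} From here on $C$ is taken large in terms of the earlier constants. Let $L$ be the
largest power of two with $L\le T$. Then $L\ge L_1$ and $L\ge\kappa\log_2N$. Follow $\mathcal C_L$ by a chain of
copies that double in size, and stop at the first width $W$ with $WJm^2\ge N$. Since $N\ge CkT^2$, we have
$W\ge KkL^2$. So the chain is nonempty, $WJm^2<2N$, and the chain has at most $\log_2N$ blocks.

Label the agents of $G_0$ by distinct triples $(i,j,j')$, where $i$ indexes a cell of the last block,
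$1\le j\le m$ and $1\le j'\le Jm$. Join agent $(i,j,j')$ to the $j$th hub of each cell in $\Gamma_W(i)$. This
completes $G$.

A hub of the last block has at most $\Delta Jm=\ell m$ outside neighbours. Any other cell has at most
$7\Delta\le\ell$ ports plugged into it; the extreme case is a last latch, read by itself and by a copy of twice
its size. This verifies the assumption made above. The degrees are at most $m+1$ for leaves,
$3\Delta m^2+\ell m$ for hubs, $3\Delta m^2KL_0$ for oracles, and $d_0+\Delta$ in $G_0$. Let $d$ be the largest of
these. There are at most $3W$ cells, so the number of added agents is at most
\[
12\Delta m^2W+k\ \le\ 13\Delta m^2W\ \le\ 26\Delta N/J\ \le\ \eps_1N .
\]

\emph{The last two steps.} Put $t_p=6\tau$ and let $t\ge t_pT$. Start the comparison process at step
$t-2-4\tau L$, so that $2L$ ticks end at step $t-2$. By Lemmas~\ref{lem:tick} and~\ref{lem:filter}, the last block
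is good at that moment, except with probability at most $e^{-kE(L)}+4Le^{-3kL}\le2e^{-kE(L)}$.

Condition on such a state. Its mean is at least $0.8p_0$. By \eqref{eq:sampler}, all but $\eps_1N$ agents of $G_0$
are joined to cells whose average state is at least $p_0/2$. Call those agents \emph{typical}. Give the hubs their
comparison values at step $t-1$. For an agent $v$ of $G_0$, let $\tilde x_v$ be its mark at step $t$ if that mark
is not $*$. Otherwise let $\tilde x_v=+1$ if its $\Delta$ hubs sum to more than $d_0$, and $\tilde x_v=-1$ if not.

For a typical agent the hub sum has mean at least $p_0^2\Delta/2\ge2d_0$ and variance at most $\Delta$. It is
therefore at most $d_0$ with probability at most $16/(p_0^4\Delta)\le\eps_1$, and $\E\tilde x_v\ge p-2\eps_1$.
Let $N'\ge N/2$ be the number of free agents of $G_0$. The sum of their $\tilde x_v$ has mean at least
$pN'-4\eps_1N$. It is a function of $O(N)$ independent marks, each of which changes it by at most $2\ell m$. By
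the bounded differences inequality it is at least $pN'-5\eps_1N$, except with probability at most
$e^{-cN}\le e^{-kL}$, where $c>0$ does not depend on $C$.

A free agent of $G_0$ has $x_v(t)\ge\tilde x_v$ unless one of its hubs is a seed. There are at most
$k\ell m\le\eps_1N$ such agents. There are also at most $\eps_1N$ added free agents. Each of these two groups
costs at most $2\eps_1N$, so
\[
\sum_{v\text{ free}}\big(x_v(t)-p\big)\ge-9\eps_1N,\qquad\text{and hence}\qquad\bar x(t)\ge p-18\eps_1=p-\eps .
\]
The total failure probability is at most $3e^{-kE(L)}\le e^{-kE(L)/2}$. Since $T/2<L\le T$,
Lemma~\ref{lem:filter} gives \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:rev}(ii) (logit agents)}\label{app:logit}

Let $n=N-k$. Let $A$ be the adjacency matrix of the free agents, and let $r_i$ be the number of oracles adjacent
to free agent $i$, so that $\sum_ir_i\le D_R$. Write $\Sigma(x)=\sum_ix_i$ for the sum of the free beliefs.

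\emph{The false side keeps some mass.} As observed by Peretto \cite{Peretto}, the transition kernel $P$ is
reversible with respect to
\[
\pi(x)\ \propto\ e^{\beta r^\top x}\prod_i\cosh\big(\beta((Ax)_i+r_i)\big).
\]
Indeed $\pi(x)P(x,y)\propto\exp(\beta(r^\top x+r^\top y+y^\top Ax))$, which is symmetric in $x$ and $y$. Since
$\log\cosh$ is $1$-Lipschitz, $\pi(-x)\ge e^{-4\beta D_R}\pi(x)$. Hence
$\pi(\Sigma\le0)\ge\frac12e^{-4\beta D_R}$.

Let $s\in\{t,t+1\}$ be even. The dynamics is monotone, so the hypothesis holds at time $t$ from every start, and
therefore also at time $s$ from every start. For the stationary chain $(X_j)$, with $\Sigma_j=\Sigma(X_j)$, this
gives
\begin{equation}\label{eq:cross}
\Pr(\Sigma_s-\Sigma_0\ge\sigma n)\ \ge\ \tfrac14e^{-4\beta D_R}.
\end{equation}

\emph{A reversible chain moves slowly.} We use the forward--backward martingale decomposition of Lyons and Zheng
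\cite{LZ}. With $\psi(x)=\E[\Sigma_1\mid X_0=x]$,
\[
\Sigma_s-\Sigma_0=\sum_{j\text{ odd},\ j<s}\big(\Sigma_{j+1}-\psi(X_j)\big)
-\sum_{j\text{ odd},\ j<s}\big(\Sigma_{j-1}-\psi(X_j)\big).
\]
Given the past, each of the $s/2$ terms in the first sum is a centred sum of $n$ independent signs. Its
conditional moment generating function is at most $e^{\lambda^2n/2}$. So the first sum is at least $\sigma n/2$
with probability at most $e^{-\sigma^2n/(4s)}$, and the same bound holds for its negative. By reversibility the
second sum has the same law as the first. The left side of \eqref{eq:cross} is therefore at most
$2e^{-\sigma^2n/(4s)}$. Taking logarithms gives $\sigma^2n/(4s)\le4\beta D_R+\log8$.\qed

\begin{thebibliography}{99}

\bibitem{Berger} E.~Berger. Dynamic monopolies of constant size. \emph{J. Combin. Theory Ser. B} 83 (2001).

\bibitem{BFKN} L.~Boczkowski, O.~Feinerman, A.~Korman and E.~Natale. Limits for rumor spreading in stochastic
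populations. arXiv:1712.08507.

\bibitem{FHK} O.~Feinerman, B.~Haeupler and A.~Korman. Breathe before speaking: efficient information
dissemination despite noisy, limited and anonymous communication. \emph{Distributed Computing} 30 (2017).

\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem{Gacs} P.~G\'acs. Reliable computation with cellular automata. \emph{J. Comput. System Sci.} 32 (1986).

\bibitem{GolesOlivos} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions.
\emph{Discrete Math.} 30 (1980).

\bibitem{Itkin} I.~Itkin. How much does correctness cost? Budgeted placement of strong correctors in a weak
multi-agent swarm. arXiv:2607.09765.

\bibitem{Janson} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random
Structures Algorithms} 24 (2004).

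\bibitem{LT} P.~Lammers and F.~Toninelli. Non-reversible stationary states for majority voter and Ising dynamics
on trees. arXiv:2211.01033.

\bibitem{LZ} T.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a
tightness result. \emph{Ast\'erisque} 157--158 (1988).

\bibitem{MMP} A.~Makur, E.~Mossel and Y.~Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE
Trans. Inform. Theory} 66 (2020).

\bibitem{Muller} D.~E. Muller and W.~S. Bartky. A theory of asynchronous circuits. In \emph{Proc. International
Symposium on the Theory of Switching}, Harvard University Press, 1959.

\bibitem{vonNeumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable
components. In \emph{Automata Studies}, Princeton University Press, 1956.

\bibitem{Peleg} D.~Peleg. Local majorities, coalitions and monopolies in graphs: a review. \emph{Theoret. Comput.
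Sci.} 282 (2002).

\bibitem{Peretto} P.~Peretto. Collective properties of neural networks: a statistical physics approach.
\emph{Biol. Cybern.} 50 (1984).

\bibitem{Pippenger} N.~Pippenger. On networks of noisy gates. In \emph{Proc. 26th FOCS}, 1985.

\bibitem{SLK} C.~Stahl, E.~Lake and V.~Khemani. Brownian ratchets and pumps universally simulate many-body active
dynamics. arXiv:2607.01231.

\end{thebibliography}
\end{document}
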